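# Mind Change Gaps for Learning Automatic Classes from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a learner $\mathbf M$ of an automatic class of languages, let $\mathbf{F_M}(n)$ be the largest number of mind changes made on a language with an index of length at most $n$. We ask at which rates this function can grow when $\mathbf M$ is chosen as well as possible, and show that two wide ranges of rates never occur. If $o(\log n)$ mind changes suffice, then their number can be made to grow as slowly as any given recursive, non-decreasing, unbounded function. If $2^{n^{o(1)}}$ mind changes suffice, then polynomially many suffice. Both statements hold for recursive learners on arbitrary texts and for automatic learners on fat texts. Neither gap can be widened. The second gap comes from a compression theorem for chains in automatic partial orders.

Keywords: Inductive inference, automatic classes, mind changes, gap theorems, automatic partial orders.

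## 1 Introduction

In Gold's model [Gol67], a learner reads an enumeration of an unknown language and may revise its conjecture finitely often before settling on a correct one. Bārzdiņš and Freivalds [BF72], working with functions, measured the number of revisions against the index of the target. Bārzdiņš, Kinber and Podnieks [BKP74] found that this number can sometimes be made to grow arbitrarily slowly. The class is then said to satisfy the absolute speed-up theorem (AST).

Jain and Kinber [JK13] brought these questions to languages, and in particular to automatic classes, whose membership relation is recognised by a single finite automaton [JLS10]. They obtained speed-up for automatic learners on fat texts when each language is comparable with boundedly many others. They also gave automatic classes without speed-up. In those examples, the optimal number of mind changes is linear in the length $n$ of the index.

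This suggests a question: *when speed-up fails for an automatic class, at which rates can it fail?* For general indexed families no structure can be expected. If $h$ is recursive, non-decreasing and onto, then the family $L_i=\{j:j<h(i)\}$ needs exactly $h(i)$ mind changes on $L_i$. In contrast, we show that every learnable automatic class falls into exactly one of four cases (Theorem 11).

| Case | Every learner needs | Some learner achieves |
|---|---|---|
| (a) | | arbitrarily slow recursive growth |
| (b) | $\Omega(\log n)$ | $n^{O(1)}$ |
| (c) | $2^{n^{\varepsilon}}$ for some $\varepsilon>0$ | $2^{O(n)}$ |
| (d) | unboundedly many on one language | |

Thus a weak bound implies a much stronger one. For instance, if some learner makes at most $n^{\log n}$ mind changes, then another makes polynomially many. Outside case (d), AST holds exactly when $o(\log n)$ mind changes suffice (Corollary 13).

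The bounds in the table are sharp: $\log n$, $\Theta(n^k)$ and $2^{\Theta(n^{1/k})}$ are optimal rates for every $k\ge1$ (Theorem 16). One might expect a similar gap between polylogarithmic rates and powers of $n$. There is none, since $2^{(1+o(1))\sqrt{\log n}}$ is also an optimal rate (Theorem 17).

The main work is the gap between (b) and (c). It follows from a theorem on partial orders (Theorem 7), which also shows that the length of a longest chain among the words of length at most $n$ in an automatic partial order is either polynomially bounded or eventually at least $2^{n^\varepsilon}$.

The closest results that we know of concern other quantities. The density of a regular language [SYZS92] and the ambiguity of a finite automaton [WS91] are polynomial or exponential. Our examples show that this dichotomy fails for chains. Fractional powers occur in the asymptotics of max-plus automata [CDZ14], whose values are at most linear. The ordinal heights of well-founded automatic partial orders are the ordinals below $\omega^\omega$ [Del04, KM09], but the ordinal height does not distinguish the rates studied here.

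We use several existing ideas. The reduction from learning to chains in Section 3 combines the delaying of mind changes from [JK13] with the forcing of mind changes at accumulation points, studied by Luo and Schulte [LS06]. The exponential upper bound uses the partition by prefixes from [Del04, KM09]. Induction on ranks in a finite semigroup, used in Section 4, is familiar from Simon's factorisation forests [Sim90].

## 2 Preliminaries

$N$ is the set of natural numbers, logarithms are binary, and $\max\emptyset=\sup\emptyset=0$. Languages and indices are over a finite alphabet $\Sigma$. For a language $L$, let $L[\ell]=\{x\in L:|x|\le\ell\}$.

A relation on words is *automatic* if a finite automaton recognises it while reading all arguments in parallel, the shorter ones being padded with $\diamond$. A function is automatic if its graph is. A class $\mathcal L=\{L_\alpha:\alpha\in I\}$ is automatic if $I$ is regular and the relation $x\in L_\alpha$ is automatic.

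A *text* for $L$ is an infinite sequence which lists exactly the members of $L$, possibly with pause symbols $\#$. It is *fat* if every member occurs infinitely often.

**Definition 1** [Gol67] A *learner* maps finite initial segments of texts to $I\cup\{?\}$. It *learns* $\mathcal L$ if, on every text for every $L\in\mathcal L$, its outputs converge to an index of $L$.

Learners are recursive unless stated otherwise. A *mind change* is a change away from an output other than $?$. We let $\mathbf{F_M}(n)\in N\cup\{\infty\}$ be the supremum of the number of mind changes of $\mathbf M$ on texts for languages $L_\alpha$ with $|\alpha|\le n$. In [JK13] the argument is a word $w$, and the corresponding value lies between our $\mathbf{F_M}(|w|-1)$ and $\mathbf{F_M}(|w|)$.

An *automatic learner* obtains its new memory and conjecture from its old memory and the current datum by an automatic function. For learning from fat texts, Definition 1 and $\mathbf{F_M}$ are restricted to fat texts.

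**Definition 2** (after [BKP74, JK13]) $\mathcal L$ satisfies *AST* if, for every recursive $r$ and every learner $\mathbf M$ for $\mathcal L$, there are a learner $\mathbf M'$ for $\mathcal L$ and a constant $c$ with $r(\mathbf F_{\mathbf M'}(n))\le\max(\mathbf{F_M}(n),c)$ for all $n$.

We use three known facts.

- **(F1)** Relations that are first-order definable from automatic relations are effectively automatic, and first-order statements about them are decidable [KN95].
- **(F2)** In a learnable class every $L$ has a *tell-tale*: a finite $D\subseteq L$ such that no $L'$ in the class satisfies $D\subseteq L'\subsetneq L$ [Ang80].
- **(F3)** An automatic class in which every language has a tell-tale is learnt from fat texts by an automatic learner [JLS10, HJS$^+$17].

By an *order* we mean an automatic, irreflexive, transitive relation $\prec$ which relates only words of equal length. An *$m$-chain* is a sequence $z_0\prec\dots\prec z_m$.

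## 3 Mind Changes and Chains

Fix a learnable automatic class $\mathcal L=\{L_\alpha:\alpha\in I\}$. Inclusions between languages are not the only source of mind changes, because a learner must commit itself after seeing a finite part of a language. We therefore order finite parts.

Suppose $\alpha,\beta\in I$, $L_\beta\subseteq L_\alpha$ and $\ell\in N$. A *code* of $(\alpha,\beta,\ell)$ is a word with three tracks, holding $\alpha$, $\beta$ and $0^\ell$, each followed by padding. Any amount of padding is allowed. Let $\Gamma$ be the alphabet of codes. For codes $z$ of $(\alpha,\beta,\ell)$ and $z'$ of $(\alpha',\beta',\ell')$, put
$$z\prec z'\iff |z|=|z'|,\quad \alpha=\alpha',\quad L_\beta[\ell]\subseteq L_{\beta'}[\ell']\not\subseteq L_\beta .$$
This relation is irreflexive and transitive, and it is automatic by (F1). Fix a deterministic automaton for it with $s\ge2$ states. Running $m$ copies in parallel gives an automaton with $s^m$ states which recognises $m$-chains.

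**Definition 3** Let $m\ge1$. An $m$-chain of codes of $(\alpha,\beta_i,\ell_i)$, $0\le i\le m$, is a *wide chain over $\alpha$* if
$$\ell_i\ge s^m+\max(|\alpha|,|\beta_i|,\ell_{i-1})\quad\text{for all } i,$$
where $\ell_{-1}=0$. Let $\rho(n)$ be the supremum of all $m$ for which there is a wide $m$-chain over an index of length at most $n$.

The function $\rho$ is non-decreasing. A subchain of a wide chain is wide if it has at least two elements. Wideness also survives the replacement of prefixes.

**Lemma 4** *Suppose $u_0v_0\prec\dots\prec u_mv_m$ is wide over $\alpha$, with $|u_i|=|\alpha|$ for all $i$. If $u'_0v_0\prec\dots\prec u'_mv_m$ and all $u'_i$ have length $n'$, then $\rho(n')\ge m$.*

Proof. Put $n=|\alpha|$. Since the new words form a chain, they are codes of triples $(\alpha',\beta'_i,\ell'_i)$ with a common $\alpha'$. The first track of $v_i$ is blank, so $|\alpha'|\le n'$. Since $\ell_i>n$, we have $\ell'_i=\ell_i-n+n'$. Finally, $|\beta'_i|\le\max(n,|\beta_i|)-n+n'$. Hence the new chain is wide. ∎

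The next two propositions show that $\rho$ is the optimal number of mind changes, up to an arbitrarily slowly growing term.

**Proposition 5** *Every learner $\mathbf M$ for $\mathcal L$ has $\mathbf{F_M}(n)\ge\rho(n)$. This holds also for non-recursive learners, other hypothesis spaces, and learning from fat texts.*

Proof. Take a wide $m$-chain over $\alpha$, where $|\alpha|\le n$. For each $i$, the automaton for $m$-chains repeats a state between positions $\max(|\alpha|,|\beta_i|,\ell_{i-1})$ and $\ell_i$. Pumping this loop leaves $\alpha,\beta_0,\dots,\beta_i$ and $\ell_0,\dots,\ell_{i-1}$ unchanged. It increases $\ell_i,\dots,\ell_m$ by a common amount, and each $|\beta_j|$ with $j>i$ by at most that amount. So $\ell_i$ can be made arbitrarily large while the chain stays wide.

We construct finite sequences $\sigma_0\subseteq\dots\subseteq\sigma_m$ such that the data in $\sigma_i$ lie in $L_{\beta_i}[\ell_i]$ and $\mathbf M(\sigma_i)$ is a conjecture for $L_{\beta_i}$. Let $\sigma_{-1}$ be empty. The data in $\sigma_{i-1}$ lie in $L_{\beta_i}$. Extend $\sigma_{i-1}$ along a fat text for $L_{\beta_i}$ until $\mathbf M$ is correct, and call the result $\sigma_i$. Then pump until $\ell_i$ bounds the lengths of all data in $\sigma_i$.

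Consecutive languages in a chain differ, so $\mathbf M$ makes at least $m$ mind changes on $\sigma_m$. Moreover, $\sigma_m$ extends to a fat text for $L_\alpha$. ∎

**Proposition 6** *Suppose $\rho(n)$ is finite for all $n$, and $h$ is recursive, non-decreasing and unbounded. Then,*

*(a) some learner $\mathbf M$ for $\mathcal L$ has $\mathbf{F_M}(n)\le\rho(n)+h(n)$ for all $n$;*

*(b) some automatic learner learns $\mathcal L$ from fat texts within the same bound.*

Proof. (a) For given $m$ and $n$, the condition $\rho(n)\ge m$ is decidable by (F1). Hence $\rho$ is recursive. Let $n_j=\max\{n:h(n)\le j\}$ and $\ell_{-1}=0$. The learner starts with $?$ and issues one conjecture in each stage $j=0,1,\dots$

Let $E_j$ be the set of data read before stage $j$. For $\beta\in I$, let $\ell(\beta)$ be the least $\ell$ such that

- $\ell\ge s^{\rho(n_j)+1}+\max(n_j,|\beta|,\ell_{j-1})$,
- all words in $E_j$ have length at most $\ell$, and
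- $L_\beta[\ell]$ is a tell-tale of $L_\beta$.

This number exists by (F2) and is computable by (F1). When $t$ items have been read, with $D$ the set of data among them, the learner looks for $\beta\in I$ with $|\beta|\le t$ such that

(i) $L_\beta[\ell(\beta)]\subseteq D\subseteq L_\beta$, and

(ii) $L_\beta\subseteq L_\gamma$ for every $\gamma\in I$ with $|\gamma|\le n_j$ and $D\subseteq L_\gamma$.

On finding one, it conjectures $\beta_j=\beta$ and sets $\ell_j=\ell(\beta)$. The stage ends when a datum outside $L_{\beta_j}$ has been read.

Consider a text for $L_\alpha$, where $|\alpha|\le n$. Every search succeeds, since $\alpha$ itself eventually satisfies (i) and (ii). If $\beta_j$ is wrong, then $L_\alpha\not\subseteq L_{\beta_j}$ by the tell-tale property, so stage $j$ ends. In that case
$$L_{\beta_j}[\ell_j]\subseteq E_{j+1}\subseteq L_{\beta_{j+1}}[\ell_{j+1}]\quad\text{and}\quad E_{j+1}\not\subseteq L_{\beta_j}.$$
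For $j\ge h(n)$ we have $n_j\ge n$, so (ii) gives $L_{\beta_j}\subseteq L_\alpha$. If the stages $h(n),\dots,h(n)+\rho(n)+1$ all occurred, their triples $(\alpha,\beta_j,\ell_j)$ would give a wide $(\rho(n)+1)$-chain over $\alpha$. This is impossible. So there is a last stage, its number is at most $h(n)+\rho(n)$, and its conjecture is correct.

(b) The automatic learner runs the learner from (F3) internally, and uses it only to collect data. Let $\gamma$ be the conjecture of that learner. The memory also holds a pointer into $L_\gamma$, a buffer for one word, and a configuration of a one-tape Turing machine simulating $\mathbf M$ from (a).

Initially, and whenever $\gamma$ changes, the pointer is set to the length-lexicographically first member of $L_\gamma$, if there is one. When the buffer is empty and the current datum equals the pointer, the datum enters the buffer, and the pointer moves to the next member of $L_\gamma$, if there is one.

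The Turing machine makes one step per datum. When it asks for input, it receives the content of the buffer, which is then emptied, or $\#$ if the buffer is empty. The automatic learner outputs the last conjecture completed by the machine. If the machine's input and output are kept on separate tracks at the left end of its tape, all these updates are automatic.

On a fat text for $L\in\mathcal L$, the index $\gamma$ converges to an index of $L$. After that, every member of $L$ passes through the buffer. So the simulated $\mathbf M$ reads a text for $L$, and (a) applies. ∎

## 4 Compressing Chains in Automatic Orders

Ordinary pumping shortens the words of a chain with $2^d$ elements to length $s^{2^d}$. We show that a length polynomial in $d$ is enough, provided the elements can be assembled from a sufficiently large chain.

Write the words of the large chain as the rows of a matrix. We build $2^d$ new rows, each of which follows different old rows at different positions. The construction doubles the number of rows $d$ times. At each position, a doubling either joins two halves in identical states, or joins two halves of strictly smaller algebraic complexity. The second alternative can be nested only boundedly often. Hence the new rows pass through only polynomially many joint states, and the loops between equal states can be removed.

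**Theorem 7** *For every order $\prec$ there is a constant $e\ge1$, and for every $d\ge1$ a constant $K$, such that the following holds for all $n$. Suppose $x_1\prec\dots\prec x_M$ are words of length at least $n$, and $M\ge(n+2)^K$. Let $v_i$ be $x_i$ without its first $n$ letters.*

*Then there are $i_1<\dots<i_{2^d}$ and words $u_1,\dots,u_{2^d}$ of a common length at most $(d+1)^e$ such that*
$$u_1v_{i_1}\prec u_2v_{i_2}\prec\dots\prec u_{2^d}v_{i_{2^d}}.$$

Proof. We will take $K\ge d$, so the case $n=0$ is trivial. Assume $n\ge1$. We call $1,\dots,M$ *rows* and $0,\dots,n$ *times*. The first $n$ letters of $x_i$ are $x_i(0),\dots,x_i(n-1)$.

*Step 1: replacing states by maps.* Take a deterministic automaton for $\prec$ with state set $S$, initial state $q_0$ and transition function $\delta$. For $q\in S$, let $R_q$ be the set of pairs of words of equal length accepted from $q$. Let $\iota$ be a new symbol, and let $R_\iota$ be equality. Both relations and maps are composed from left to right.

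Let $P$ be the power set of $S\cup\{\iota\}$, and let $G$ be the set of all maps from $P$ to $P$. For $p\in S$, define $f_p\in G$ by
$$Af_p=\{q\in S: R_rR_p\subseteq R_q\text{ for some }r\in A\}.$$
Let $q_t(i)$ be the state reached after $t$ letters of the pair $(x_i,x_{i+1})$. For $i\le j$, put
$$\pi_t(i,j)=f_{q_t(i)}f_{q_t(i+1)}\cdots f_{q_t(j-1)},$$
the empty product being the identity. Then
$$\pi_t(i,j)\,\pi_t(j,k)=\pi_t(i,k)\qquad(i\le j\le k).\tag{1}$$
For $f\in G$, let $[f]$ be the set of pairs of words of equal length which lie in $R_q$ for every $q\in\{\iota\}f$.

**Claim 8** *Suppose $i<j$. Then,*

*(a) $(u,v)\in[\pi_0(i,j)]$ implies $u\prec v$;*

*(b) $(v_i,v_j)\in[\pi_n(i,j)]$;*

*(c) for $t<n$, $(u,v)\in[\pi_{t+1}(i,j)]$ implies $(x_i(t)u,\,x_j(t)v)\in[\pi_t(i,j)]$.*

Proof. (a) Transitivity gives $R_{q_0}R_{q_0}\subseteq R_{q_0}$. Hence $q_0\in\{\iota\}f_{q_0}^{\,j-i}$.

(b) This follows by induction on $j$, since $(v_k,v_{k+1})\in R_{q_n(k)}$ for every $k$.

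(c) Let $p,q,r\in S$, and let $a,b,c$ be letters. If $R_p\subseteq R_q$, then $R_{\delta(p,a,b)}\subseteq R_{\delta(q,a,b)}$. If $R_rR_p\subseteq R_q$, then
$$R_{\delta(r,a,b)}R_{\delta(p,b,c)}\subseteq R_{\delta(q,a,c)}.$$
Use the first implication for $j=i+1$ and the second for larger $j$. Induction on $j$ shows that $q\in\{\iota\}\pi_t(i,j)$ implies $\delta(q,x_i(t),x_j(t))\in\{\iota\}\pi_{t+1}(i,j)$. This gives (c). □

*Step 2: defects and bridges.* Let $J=[a,b]$ be an interval of rows. Its *defect* at time $t$ is
$$r_t(J)=|P|-|\mathrm{range}(\pi_t(a,b))|\in\{0,\dots,|P|-1\}.$$
The *profile* of a row $y$ in $J$ at time $t$ is the pair $(\pi_t(a,y),\pi_t(y,b))$. Suppose $J'\subseteq J$ is an interval. By (1), $r_t(J')\le r_t(J)$, and two rows with equal profiles in $J'$ have equal profiles in $J$.

Let $\psi$ and $\varphi$ be profiles. A *bridge from $\psi$ to $\varphi$*, in $J$ at time $t$, is a map $\pi_t(y,w)$ such that $y<w$ are rows of $J$ with profiles $\psi$ and $\varphi$ respectively, and $r_t([y,w])=r_t(J)$.

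**Claim 9** *For given $J,t,\psi,\varphi$, there is at most one bridge.*

Proof. Write $\psi=(\lambda,\lambda')$ and $\varphi=(\mu',\mu)$. A bridge $g$ satisfies $\lambda g=\mu'$ and $g\mu=\lambda'$. Also, $\lambda g\mu=\pi_t(a,b)$ has a range of the same size as that of $g$. Therefore $\mathrm{range}(g)=\mathrm{range}(\lambda g)=\mathrm{range}(\mu')$, and $\mu$ is injective on this set. So the equation $g\mu=\lambda'$ determines $g$. □

*Step 3: weaves.* The *column* at time $t$ of an increasing tuple of rows $(y_1,\dots,y_m)$ is the sequence
$$\pi_t(y_1,y_2),\ \dots,\ \pi_t(y_{m-1},y_m).$$
We treat it as a word over the alphabet $G$. In expressions for columns, juxtaposition means concatenation, not composition. The *type* of the tuple in $J$ at time $t$ is $(C,\varphi,\psi)$, where $C$ is its column and $\varphi,\psi$ are the profiles of its first and last rows.

A *weave of depth $k$ in $J$* is a sequence $Y^0,\dots,Y^{n-1}$ of increasing $2^k$-tuples from $J$ such that $Y^{t-1}$ and $Y^t$ have the same type at time $t$, for $0<t<n$. We think of $Y^t$ as supplying the letters for the step from time $t$ to time $t+1$. The type of the weave at time $t$ is that of $Y^{t-1}$ or $Y^t$, whichever is defined. A weave in a subinterval of $J$ is also a weave in $J$.

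We now specify the columns that our weaves will use. Put $\mathcal C(-1,k)=\emptyset$. For $r\ge0$, let $\mathcal B(r,0)$ contain only the empty word, and put
$$\begin{aligned}
\mathcal B(r,k)&=\{C_1\,g\,C_2: C_1,C_2\in\mathcal C(r-1,k-1),\ g\in G\}\qquad(k\ge1),\\
\mathcal C(r,k)&=\{(Bg)^{2^j-1}B: 0\le j\le k,\ B\in\mathcal B(r,k-j),\ g\in G\}.
\end{aligned}$$
By induction, these sets increase with $r$. Let $c_r=\max(1,\max_{k\le d}|\mathcal C(r,k)|)$. Then $c_{-1}=1$ and $c_r\le(d+1)|G|^2c_{r-1}^2$. Hence
$$|\mathcal C(|P|-1,d)|\le\big((d+1)|G|^2\big)^{2^{|P|}-1}\le(d+1)^e\tag{2}$$
for an integer $e$ depending only on the automaton.

Call a weave of depth $k$ in $J$ *good* if, at each time $t$, its type $(C,\varphi,\psi)$ satisfies
$$C=(Bg)^{2^j-1}B\quad\text{for some } j\le k\text{ and }B\in\mathcal B(r_t(J),k-j),$$
where, if $j>0$, the map $g$ is the bridge from $\psi$ to $\varphi$ in $J$ at time $t$. In particular, $C\in\mathcal C(r_t(J),k)$.

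Put $\Delta=|P|\,|G|^{2^d+3}$ and $\nu=2(n+1)^2\Delta^2+1$. For each $k\le d$, the number $\Delta$ bounds the number of pairs consisting of a defect and a type of a $2^k$-tuple.

**Claim 10** *For $k\le d$, every interval $J$ of $\nu^k$ rows contains a good weave of depth $k$.*

Proof. For $k=0$, use the single row at every step. For $k>0$, divide $J$ into consecutive intervals $J_1,\dots,J_\nu$ of $\nu^{k-1}$ rows each. Let $Y_i$ be a good weave of depth $k-1$ in $J_i$.

A time $t$ is a *stop* of $i$ if $t\in\{0,n\}$ or $r_t(J_i)=r_t(J)$. Consecutive stops $t<t'$ of $i$ bound a *segment* of $i$. The *key* of this segment consists of

- the times $t$ and $t'$,
- the defects of $J_i$ at these two times, and
- the types of $Y_i$ in $J$ at these two times.

There are at most $(n+1)^2\Delta^2$ keys. For each key, discard the two largest indices having a segment with that key, or all such indices if there are fewer. By the choice of $\nu$, some index $i$ remains. Fix it. For each segment of $i$, choose indices $i',i''$ with $i<i'<i''$ which both have a segment with the same key.

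For each step $\tau\to\tau+1$, let $Y^\tau$ be $Y_i^\tau$ followed by $Y_{i''}^\tau$, where $i''$ was chosen for the segment of $i$ containing that step. This is an increasing $2^k$-tuple. We check the conditions for a good weave at each time $t$.

*Case 1: $r_t(J_i)<r_t(J)$.* Then $t$ lies in exactly one segment of $i$, either in its interior or as the endpoint $0$ or $n$. So the steps adjacent to $t$ use the same $i''$. By (1), the type of the joined tuple in $J$ is determined by the types of its halves in $J_i$ and $J_{i''}$. Since $Y_i$ and $Y_{i''}$ are weaves in these intervals, the weave condition holds at $t$.

We also have $r_t(J_{i''})<r_t(J)$. Indeed, an interior time of the segment is not a stop of $i''$, and at an endpoint the defect is part of the key. Thus both halves have columns in $\mathcal C(r_t(J)-1,k-1)$. The joined column lies in $\mathcal B(r_t(J),k)$, and goodness holds with $j=0$.

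*Case 2: $r_t(J_i)=r_t(J)$.* Then $t$ is a stop of $i$. Let $(C,\varphi,\psi)$ be the type of $Y_i$ in $J$ at time $t$. Consider either step adjacent to $t$, and the indices $i',i''$ chosen for its segment. By equality of keys, both halves of the joined tuple have type $(C,\varphi,\psi)$ at time $t$, and $r_t(J_{i'})=r_t(J)$.

Let $y$ be the last row of the first half and $w$ the first row of the second. The interval $[y,w]$ contains $J_{i'}$, so its defect is $r_t(J)$. Hence $g=\pi_t(y,w)$ is a bridge from $\psi$ to $\varphi$. By Claim 9, $g$ does not depend on which adjacent step was considered. The joined tuple has type $(CgC,\varphi,\psi)$ for each such step, so the weave condition holds at $t$.

Since $Y_i$ is good in $J_i$, we can write $C=(Bf)^{2^j-1}B$ with $B\in\mathcal B(r_t(J),k-1-j)$. If $j>0$, then $f$ is the bridge in $J_i$ from the last profile of $Y_i$ to its first. The defects of $J_i$ and $J$ agree, and equal profiles in $J_i$ remain equal in $J$. So $f$ is also a bridge from $\psi$ to $\varphi$ in $J$, and $f=g$ by Claim 9. If $j=0$, then $C=B$. In both cases
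$$CgC=(Bg)^{2^{j+1}-1}B,$$
which proves goodness at $t$. □

*Step 4: removing loops.* Since $\Delta$ does not depend on $n$, there is $K\ge d$ such that $\nu^d\le(n+2)^K$ for all $n$. Claim 10 now gives a good weave $Y$ of depth $d$. Let $C_0,\dots,C_n$ be its columns, and let $Y^{n-1}=(i_1,\dots,i_{2^d})$.

Say that a tuple of words $(w_1,\dots,w_{2^d})$ *satisfies* a column $g_1\cdots g_{2^d-1}$ if $(w_j,w_{j+1})\in[g_j]$ for all $j$. Claim 8 gives three facts.

- The tuple $(v_{i_1},\dots,v_{i_{2^d}})$ satisfies $C_n$.
- If a tuple satisfies $C_{t+1}$, then prefixing its components with the letters $x_y(t)$, as $y$ runs through $Y^t$, gives a tuple satisfying $C_t$.
- A tuple satisfying $C_0$ is a chain.

Consider the directed graph whose vertices are the distinct columns of $Y$ and whose edges are $C_t\to C_{t+1}$. By (2), a shortest path from $C_0$ to $C_n$ has at most $(d+1)^e$ edges. Start with $(v_{i_1},\dots,v_{i_{2^d}})$ and prefix letters while following this path backwards. The result is the required chain. ∎

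## 5 Mind Change Gaps for Automatic Classes

We can now prove the main result. Each bound comes from replacing the prefixes of a wide chain by shorter ones.

**Theorem 11** *For every learnable automatic class, exactly one of the following holds.*

*(a) There is a constant $c$ such that, for every recursive, non-decreasing, unbounded $h$, some learner has $\mathbf{F_M}(n)\le h(n)+c$ for all $n$.*

*(b) For some $\varepsilon>0$, every learner has $\mathbf{F_M}(n)\ge\varepsilon\log n$ for all large $n$, and some learner has $\mathbf{F_M}(n)\le n^{O(1)}$.*

*(c) For some $\varepsilon>0$, every learner has $\mathbf{F_M}(n)\ge2^{n^\varepsilon}$ for all large $n$, and some learner has $\mathbf{F_M}(n)\le2^{O(n)}$.*

*(d) For some $n$, every learner has $\mathbf{F_M}(n)=\infty$.*

*The same case holds for automatic learners on fat texts. The lower bounds apply also to non-recursive learners.*

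Proof. The cases exclude each other. By Propositions 5 and 6, it suffices to bound $\rho$. If $\rho$ takes the value $\infty$, then (d) holds. If $\rho$ is bounded, then (a) holds. So assume that $\rho$ is finite and unbounded.

First, $\rho$ is at least logarithmic. Take a wide $m$-chain over some $\alpha$, and consider the state reached by the automaton for $m$-chains after $|\alpha|$ letters. The same state is reached by an input shorter than $s^m$. Lemma 4 gives $\rho(s^m)\ge m$. Hence $\rho(n)\ge\lfloor\log n/\log s\rfloor$ for $n\ge1$.

Second, suppose $\rho$ is not polynomially bounded. Fix $d\ge1$, and take $e$ and $K$ from Theorem 7. There is a wide chain over some $\alpha$ with at least $(|\alpha|+2)^K$ elements. Apply Theorem 7 with $n=|\alpha|$, and then apply Lemma 4 to the subchain with indices $i_1,\dots,i_{2^d}$. This gives
$$\rho((d+1)^e)\ge2^d-1.$$
The inequality holds for every $d$ with the same $e$. Hence $\rho(n)\ge2^{n^{1/(2e)}}$ for all large $n$.

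Third, $\rho$ is at most exponential. Put $c=\rho(s)$. Suppose a wide chain over $\alpha$ has more than $(c+1)|\Gamma|^{|\alpha|}$ elements. Then $c+2$ of them share a prefix $u$ of length $|\alpha|$. Some word $u'$ shorter than $s$ is such that $(u',u')$ and $(u,u)$ lead the automaton for $\prec$ to the same state. Replacing $u$ by $u'$ gives $\rho(s)\ge c+1$ by Lemma 4, a contradiction.

Apply Proposition 6 with $h(n)=n$. We obtain (b) if $\rho$ is polynomially bounded, and (c) otherwise. ∎

The lower bounds hold for all large $n$. So a learner which does well at infinitely many lengths already forces an improvement at all lengths.

**Corollary 12** *Suppose $\mathbf M$ learns an automatic class. Then,*

*(a) if $\liminf_n\mathbf{F_M}(n)/\log n=0$, the class is in case (a) of Theorem 11;*

*(b) if, for every $\varepsilon>0$, $\mathbf{F_M}(n)<2^{n^\varepsilon}$ for infinitely many $n$, the class can be learnt with polynomially many mind changes.*

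**Corollary 13** *Suppose an automatic class has a learner for which $\mathbf{F_M}$ is finite everywhere. Then the class satisfies AST if and only if it can be learnt with $o(\log n)$ mind changes.*

Proof. The second condition is equivalent to case (a) of Theorem 11. In that case we argue as in [JK13, Corollary 5]. Let $\mathbf M$ and $r$ be given, where we may assume that $r$ is non-decreasing. If $\mathbf{F_M}$ is bounded, take $\mathbf M'=\mathbf M$. Otherwise, by simulating $\mathbf M$, compute $n_1<n_2<\cdots$ with $\mathbf{F_M}(n_k)\ge r(k+c)$. Let $h(n)$ be the number of $k$ with $n_k\le n$. Then $r(h(n)+c)\le\max(\mathbf{F_M}(n),r(c))$, which proves AST.

In cases (b) and (c), Proposition 6 with $h(n)=\lfloor\log(n+1)\rfloor$ gives a learner with $\mathbf{F_M}(n)=O(\rho(n))$. Since $\rho$ is unbounded, Proposition 5 shows that AST fails for this learner and $r(k)=k^2$. ∎

The same gaps hold for partial orders.

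**Corollary 14** *Let $<$ be any automatic strict partial order. Let $H(n)$ be the largest $m$ for which there are words $z_0<\dots<z_m$ of length at most $n$. Then $H$ is bounded, or lies between $\Omega(\log n)$ and $n^{O(1)}$, or is eventually at least $2^{n^\varepsilon}$ for some $\varepsilon>0$.*

Proof. Put $x\diamond^i\prec y\diamond^j$ if these words have equal length and $x<y$. This is an order with the same function $H$. Repeat the first two arguments in the proof of Theorem 11, taking whole words as prefixes. ∎

## 6 Classes Attaining the Bounds

Case (a) contains every finite automatic class. Case (d) contains the class consisting of $0^*\cup\{1\}$ and all sets $\{0^j:j<i\}$. For the other cases we turn orders into classes.

**Proposition 15** *Let $\prec$ be an order, with $H$ as in Corollary 14. Consider the automatic class of finite languages $L_x=\{x\}\cup\{y:y\prec x\}$. Then,*

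*(a) some automatic learner learns it from arbitrary texts with $\mathbf{F_M}(n)\le H(n)$;*

*(b) every learner for it has $\mathbf{F_M}(n)\ge H(n)$.*

Proof. (a) The learner stores and conjectures the first datum, and replaces it whenever a $\prec$-larger datum arrives. On a text for $L_x$, its conjectures form a chain ending in $x$.

(b) Given $x_0\prec\dots\prec x_m$, present $L_{x_0},\dots,L_{x_m}$ in turn, each until the learner is correct. This forces $m$ mind changes on a text for $L_{x_m}$. ∎

Thus $H$ is the exact optimal number of mind changes for this class. Below, $\Lambda(m)$ denotes the least word length of an $m$-chain, so that $H(n)=\max\{m:\Lambda(m)\le n\}$.

**Theorem 16** *For every $k\ge1$, there are orders with*

*(a) $H(n)=\lfloor\log n\rfloor$ for $n\ge1$;*

*(b) $H(n)=\Theta(n^k)$;*

*(c) $H(n)=2^{\Theta(n^{1/k})}$.*

Proof. (a) Identify a binary word beginning with $1$ with the set of positions of its ones, counted from $0$. For words of equal length, put $X\prec Y$ if $X\subseteq Y$ and, for each $t\in X$, the next element of $Y$ after $t$ exists and is outside $X$.

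This relation is automatic and irreflexive. If $X\prec Y\prec Z$ and $t\in X$, then the next element of $Z$ after $t$ is outside $Y$, hence outside $X$. So the relation is transitive. Since $X\prec Y$ implies $|Y|\ge2|X|$, we have $\Lambda(m)\ge2^m$. For equality, let $X_i$ consist of the multiples of $2^{m-i}$ below $2^m$.

(b) For each length, order the binary words with exactly $k$ ones lexicographically. Then $H(n)=\binom nk-1$ for $n\ge k$.

(c) Let $\prec_1$ be the lexicographic order on binary words of equal length, so that $\Lambda_1(m)=\lceil\log(m+1)\rceil$. Given $\prec_k$, take two new letters. Consider words $a_1w_1\cdots a_pw_p$ in which each $a_i$ is a new letter and each $w_i$ is over the old alphabet. Put
$$a_1w_1\cdots a_pw_p\prec_{k+1}a'_1w'_1\cdots a'_pw'_p$$
if $a_1\cdots a_p$ lexicographically precedes $a'_1\cdots a'_p$ and $w_i\prec_kw'_i$ for all $i$. This is an order.

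An $m$-chain needs $p\ge\Lambda_1(m)$ and $|w_i|\ge\Lambda_k(m)$ for every $i$, and these values suffice. Hence $\Lambda_{k+1}(m)=\Lambda_1(m)(1+\Lambda_k(m))$, which gives $\Lambda_k(m)=\Theta(\log^km)$. ∎

Our last example lies strictly between all powers of $\log n$ and all positive powers of $n$. In part (a) above, an $m$-chain needs one position for each subset of $\{1,\dots,m\}$. We now add a counter, so that only subsets of size up to about $\log m$ are needed.

**Theorem 17** *There is an order with $H(n)=2^{(1+o(1))\sqrt{\log n}}$.*

Proof. For a binary word $c$, let $\mathrm{half}(c)$ result from changing its first, third, fifth, … one into a zero. This function is automatic, and $\mathrm{half}^j(1^b)$ contains a one if and only if $2^j\le b$.

A word $x$ consists of non-empty blocks numbered $0,1,\dots$, with marked boundaries. Block $t$, of length $b_t$, carries on separate tracks a flag, a binary word $c_x(t)$ of length $b_t$, and a number $k_x(t)\le b_t$ in unary. The set of flagged blocks is denoted by the corresponding capital letter $X$, and must contain $0$.

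Suppose $x$ and $y$ have the same block lengths and $X\subseteq Y$. Let $\kappa_{xy}(t)=|Y\cap(t_0,t]|$, where $t_0=\max(X\cap[0,t])$. Put $x\prec y$ if, for all blocks $t$,

1. $k_x(t)<k_y(t)$;
2. if $\kappa_{xy}(t)\le1$, then $c_y(t)=\mathrm{half}^{\kappa_{xy}(t)}(c_x(t))$;
3. if $t\in X$ and $c_x(t)$ contains a one, then the next element of $Y$ after $t$ exists and is outside $X$.

This relation is automatic and irreflexive. For transitivity, let $x\prec y\prec z$. Condition 1 for $(x,z)$ is clear. We have $\kappa_{xz}(t)\ge\kappa_{xy}(t)+\kappa_{yz}(t)$, with equality when $\kappa_{xy}(t)=0$. So equality holds whenever $\kappa_{xz}(t)\le1$, which gives condition 2. If $t\in X$, then $t\in Y$ and $c_y(t)=c_x(t)$. Thus condition 3 for $(y,z)$ implies it for $(x,z)$.

Call $x$ *initial* if $X=\{0\}$ and $c_x(t)=1^{b_t}$ for all $t$. Restrict the order to initial words and words above them. We show that, for $m\ge1$ and $\tau=\lfloor\log m\rfloor+1$,
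$$\Lambda(m)=m\sum_{j\le\tau}\binom mj.\tag{3}$$

For the lower bound, take a chain $x_0\prec\dots\prec x_m$. We may assume that $x_0$ is initial, by adding an initial word and dropping $x_m$ if necessary. Condition 1 gives $b_t\ge m$ for all $t$. Write $\kappa_i$ for $\kappa_{x_{i-1}x_i}$. Say that block $t$ *realises* $A\subseteq\{1,\dots,m\}$ if $t\in X_{\max A}$ and $(\kappa_1(t),\dots,\kappa_m(t))$ is the characteristic vector of $A$. Block $0$ realises $\emptyset$.

Suppose $t$ realises $A$, with $|A|<\tau$, and let $\max A<i\le m$. Then $t\in X_{i-1}$, and $c_{x_{i-1}}(t)=\mathrm{half}^{|A|}(1^{b_t})$ contains a one. By condition 3, the next element $t'$ of $X_i$ after $t$ exists, and $(t,t']$ is disjoint from $X_{i-1}$. Hence $\kappa_j(t')=\kappa_j(t)$ for $j<i$, and $\kappa_i(t')=1$. For $j>i$ we have $t'\in X_{j-1}$, so $\kappa_j(t')=0$. Thus $t'$ realises $A\cup\{i\}$. By induction, each set of size at most $\tau$ is realised. Different sets need different blocks, which proves the lower bound.

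For the upper bound, take one block of length $m$ for each $a\in\{0,1\}^m$ with at most $\tau$ ones, in lexicographic order. For $0\le i\le m$, put
$$X_i=\{a:a_j=0\text{ for all }j>i\},\qquad k_{x_i}(a)=i,\qquad c_{x_i}(a)=\mathrm{half}^{a_1+\dots+a_i}(1^m).$$
Then $x_0$ is initial and $\kappa_i(a)=a_i$, so conditions 1 and 2 hold for $(x_{i-1},x_i)$. If $a\in X_{i-1}$ and $c_{x_{i-1}}(a)$ contains a one, then $a$ has fewer than $\tau$ ones. So $a_1\cdots a_{i-1}10^{m-i}$ is a block, and it is the next element of $X_i$ after $a$. This gives condition 3 and proves (3).

The sum in (3) lies between $(m/\tau)^\tau$ and $(m+1)^\tau$. Hence $\log\Lambda(m)=(1+o(1))\log^2m$, and the theorem follows. ∎

## 7 Conclusion

An automatic presentation restricts the ways in which mind change speed-up can fail. If speed-up fails, then at least logarithmically many mind changes are needed. If polynomially many do not suffice, then $2^{n^\varepsilon}$ are needed for some $\varepsilon>0$. Both thresholds are sharp, already for classes of finite languages with optimal automatic learners.

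Our general upper bounds concern recursive learners and automatic learners on fat texts. They do not cover automatic learners on arbitrary texts. We have also not determined all the rates within cases (b) and (c). In particular, we do not know whether $\log\log\rho(n)/\log n$ always converges in case (c), or whether its limit must be rational.

## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BF72] J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

[BKP74] J. Bārzdiņš, E. Kinber, and K. Podnieks. Concerning synthesis and prediction of functions. In *Theory of Algorithms and Programs, vol. 1*, pages 117–128. Latvian State University, 1974. In Russian.

[CDZ14] T. Colcombet, L. Daviaud, and F. Zuleger. Size-change abstraction and max-plus automata. In *MFCS 2014*, LNCS 8634, pages 208–219. Springer, 2014.

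[Del04] C. Delhommé. Automaticité des ordinaux et des graphes homogènes. *Comptes Rendus Mathématique*, 339:5–10, 2004.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[HJS$^+$17] R. Hölzl, S. Jain, P. Schlicht, K. Seidel, and F. Stephan. Automatic learning from repetitive texts. In *ALT 2017*, PMLR 76, pages 129–150, 2017.

[JK13] S. Jain and E. Kinber. Mind change speed-up for learning languages from positive data. *Theoretical Computer Science*, 489–490:37–47, 2013. Preliminary version in *STACS 2012*, LIPIcs 14, pages 350–361.

[JLS10] S. Jain, Q. Luo, and F. Stephan. Learnability of automatic classes. In *LATA 2010*, LNCS 6031, pages 321–332. Springer, 2010.

[KM09] B. Khoussainov and M. Minnes. Model-theoretic complexity of automatic structures. *Annals of Pure and Applied Logic*, 161:416–426, 2009.

[KN95] B. Khoussainov and A. Nerode. Automatic presentations of structures. In *LCC 1994*, LNCS 960, pages 367–392. Springer, 1995.

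[LS06] W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation*, 204:989–1011, 2006.

[Sim90] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.

[SYZS92] A. Szilard, S. Yu, K. Zhang, and J. Shallit. Characterizing regular languages with polynomial densities. In *MFCS 1992*, LNCS 629, pages 494–503. Springer, 1992.

[WS91] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science*, 88:325–349, 1991.
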